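# Unit Selection with Causal Diagram and Subgroup Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Pearl narrowed the bounds on the benefit function of unit selection by stratifying on covariates. Their formula needs the joint table of all covariates, whereas studies usually report one variable at a time, each with a small effect. Without a causal diagram, such tables barely move the bounds, however many there are. This paper determines what they imply under a diagram with arbitrary hidden confounding among the tabulated variables. When every subgroup effect is small, the tight bounds are those of a Gaussian problem in two dimensions (five with observational data), up to a vanishing error and a vanishing rescaling of the effects. The approximation is uniform over diagrams and over the number of tables. The diagram enters only through a set of covariance matrices, which we describe up to a constant factor by fractional covers of the variables by their exogenous ancestors. For variables split at the median the factor is π/2, this factor is best possible, and approximating the tight bounds within some fixed error is NP-hard. The limit theorem assumes that cell probabilities and overall rates are bounded away from degenerate values. Tightness also requires that the tables bin real-valued causes of the outcome, and, with observational data, that these variables cause a confounded treatment.

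## Introduction

A clinic, an insurer or an advertiser must often decide whether to offer a treatment to a whole group. The payoff depends on how many members the treatment would actually change. That number is counterfactual, so data can usually only bound it. Li and Pearl (2019) formalized the payoff as the benefit function and bounded it tightly, building on Tian and Pearl (2000). They later narrowed the bounds with covariates and mediators (Li and Pearl 2022), following Dawid, Musio, and Murtas (2017) and Mueller, Li, and Pearl (2022). Shu, Lei, and Li (2026) treat multivalued treatments and outcomes.

The covariate bound of Li and Pearl (2022) averages over the joint strata of all covariates. With more than a few covariates, these strata cannot be estimated. What is available is a list of *subgroup tables*, one per variable, as in the forest plot of a trial or the summary statistics of a genetic study.

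The closest earlier work is that of Xie and Li (2026). They combine such tables in an exponentially large linear program that leaves the dependence among the covariates free. Gresele et al. (2022) and Sani, Mastakouri, and Janzing (2023) showed that marginal data on two independent causes can restrict counterfactuals. Polynomial programs handle general diagrams (Zhang, Tian, and Bareinboim 2022), but they are out of reach for thousands of variables and do not reveal which features of a diagram matter.

Here is a motivating scenario. A drug raises the recovery rate from 30% to 70%. Its maker gains 1 for each patient who recovers only because of the drug and loses 1 for every other patient. The trial reports 2048 binary markers, each of which shifts both recovery rates by one percentage point. The Li–Pearl bounds on the benefit are $[-0.2,0.4]$, and the program of Xie and Li improves them only to $[-0.2,0.38]$. Now suppose the diagram says that no exogenous cause reaches more than two markers. Every pair of markers may still be confounded. Nevertheless, the benefit is provably negative.

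This paper explains the phenomenon in general. The main result, Theorem 3, reduces the tight bounds for small subgroup effects to a Gaussian problem of fixed dimension, under the conditions in the next section. Theorem 4 expresses the role of the diagram through fractional covers. Theorem 5 shows that for binary variables no efficient method can be arbitrarily accurate unless P = NP. Theorem 2 gives simple bounds that are valid for effects of any size.

Several ingredients come from elsewhere. He, Sandomirskiy, and Tamuz (2021) study how independent signals must share a limited amount of information. The variance inequalities for overlapping sets are due to Madiman and Barron (2007). Decomposing a covariance over latent causes, and realizing such a decomposition by Gaussian variables, is an idea of Kela et al. (2017). The iteration in Lemma 9 follows Frieze and Kannan (1999).

## Preliminaries

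Let $X$ and $Y$ be a binary treatment and a binary outcome, with $y$ coded as 1. Selecting a complier, an always-taker, a never-taker or a defier pays $\beta,\gamma,\theta$ or $\delta$. The benefit function of a population $c$ is the mean payoff. Li and Pearl (2022) write it as

$$f=W+\sigma\,\mathrm{PNS},\qquad \mathrm{PNS}=P(y_x,y'_{x'}),$$

where $\sigma=\beta-\gamma-\theta+\delta$ and $W=(\gamma-\delta)P(y_x)+\delta P(y_{x'})+\theta P(y'_{x'})$. All probabilities are conditional on $c$, and the diagram describes that population. We ignore sampling error.

**The diagram.** We draw the exogenous variables $U_1,\dots,U_n$ explicitly and call them *sources*. They are independent, with arbitrary laws, and every endogenous variable has at least one source as a parent. Endogenous variables other than $X$ and $Y$ are real-valued. A table divides one of them into finitely many intervals, as Li and Pearl (2022) do with age and blood pressure. We write $Z$ for the interval that contains the variable.

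**The data.** We consider two designs. Each has a response type $R$ and a vector $\phi(R)\in\{0,1\}^d$ whose mean $p$ is known. The payoff of type $r$ is $b(r)$, so $f=E\,b(R)$.

- *Experimental design.* Here $R=\phi(R)=(Y_x,Y_{x'})$ and $d=2$. The tabulated variables may be covariates or mediators.
- *Combined design.* Observational data are also available, and the tabulated variables are non-descendants of $X$. Here $R=(X,Y_x,Y_{x'})$ and $d=5$. The vector $\phi(R)$ lists the indicators of $y_x$, $y_{x'}$, $(x,y)$, $(x,y')$ and $(x',y)$.

For $i=1,\dots,m$, table $i$ gives the law $\mu_i$ of a variable $Z_i$ and the *subgroup effects*

$$\eta_{ik}(z)=E[\phi_k(R)\mid Z_i=z]-p_k,\qquad k\in K_i.$$

For a non-descendant of $X$, the set $K_i$ contains all $d$ coordinates. A mediator counts as two tables: one for $Z_x$ with $K_i=\{1\}$, and one for $Z_{x'}$ with $K_i=\{2\}$. Let $H_i$ be the covariance matrix of $\eta_i(Z_i)$. Let $S_i$ be the set of sources with a directed path to the variable of table $i$ that avoids $X$.

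**Conditions.** We use three conditions.

- The data are *$\varepsilon$-weak* if all $|\eta_{ik}(z)|\le\varepsilon$.
- The data are *$a$-regular* if all $\mu_i(z)\ge a$, and $p=\sum_r q^\circ_r\phi(r)$ for some probability vector $q^\circ$ with all entries at least $a$.
- The diagram satisfies the *path condition* if $X$ is an ancestor of $Y$ and every tabulated variable has a directed path to $Y$ that avoids $X$. In the combined design we also require that every tabulated variable is an ancestor of $X$, and that some source is a parent of both $X$ and $Y$.

None of these conditions restricts the arrows or the confounding among the tabulated variables.

The *tight bounds* $\underline f$ and $\overline f$ are the infimum and supremum of $f$ over all structural models that agree with the diagram and the data. Throughout, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

## Selection Criteria with Subgroup Tables

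We start with the case in which the diagram is not used, and then turn to general diagrams. Proofs are in the appendix.

### Unrestricted Covariates

**Proposition 1.** *In the combined design, suppose the data are compatible and no restriction is placed on the joint law of $(R,Z_1,\dots,Z_m)$. The tight bounds on PNS are*

$$\sum_{x^*}\max_i\sum_{z_i}\max\{0,\ P(y_x,x^*,z_i)-P(y_{x'},x^*,z_i)\}$$

*and*

$$\sum_{x^*}\min_i\sum_{z_i}\min\{P(y_x,x^*,z_i),\ P(y'_{x'},x^*,z_i)\},$$

*where $x^*$ ranges over $\{x,x'\}$. For covariates in the experimental design, omit $x^*$. For $\varepsilon$-weak data, each bound is within $8\varepsilon$ of the bound that uses no tables.*

This solves the program in Corollary 3.2 of Xie and Li (2026) for binary $X$ and $Y$. It shows that weak tables do not accumulate without a diagram.

### Explicit Bounds for Any Diagram

Call $w\ge0$ a *packing* if $\sum_{i:\,s\in S_i}w_i\le1$ for every source $s$. For $v\ge0$, the *fractional cover number* is

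$$\nu(v)=\min\Big\{\sum_st_s:\ t\ge0,\ \sum_{s\in S_i}t_s\ge v_i\ \text{for all }i\Big\}=\max_{w\text{ packing}}\sum_iw_iv_i .$$

The equality is linear programming duality. For independent variables $\nu(v)=\sum_iv_i$. If one source reaches every variable, then $\nu(v)=\max_iv_i$.

Let $\Phi$ be the standard normal distribution function and put $I(u)=\Phi'(\Phi^{-1}(u))$.

**Theorem 2.** *Suppose the tabulated variables are non-descendants of $X$. Put*

$$\tau=P(y_x)-P(y_{x'}),\qquad \rho=P(y_x)+P(y_{x'})-1,\qquad v_i^\pm=\operatorname{Var}\big[P(y_x\mid Z_i)\pm P(y_{x'}\mid Z_i)\big].$$

*Then every compatible model satisfies*

$$\frac{\tau+\tau^2+\nu(v^-)}2\le\mathrm{PNS}\le\frac{1+\tau-\rho^2-\nu(v^+)}2. \tag{1}$$

*For $\varepsilon$-weak data it also satisfies*

$$\begin{aligned}\sqrt{\nu(v^-)}&\le I(\mathrm{PNS})+I(\mathrm{PNS}-\tau)+o(1),\\ \sqrt{\nu(v^+)}&\le I(P(y_x)-\mathrm{PNS})+I(P(y'_{x'})-\mathrm{PNS})+o(1),\end{aligned}\tag{2}$$

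*where $o(1)$ depends on $\varepsilon$ alone and tends to zero with it.*

### Tight Bounds for Weak Tables

The tight bounds separate into two problems. The first involves the diagram and the tables, but only second moments.

A *network* consists of independent variables $U_1,\dots,U_n$ and variables $Z_i\sim\mu_i$, where $Z_i$ is a function of $(U_s)_{s\in S_i}$. A square-integrable vector $g\in\mathbb R^d$ on the same probability space *fits* the tables if

$$E[g_k\mid Z_i]-Eg_k=\eta_{ik}(Z_i)\qquad\text{for all $i$ and all $k\in K_i$}.$$

Define

$$\mathcal K=\{\operatorname{Cov}g:\ g\text{ fits the tables in some network}\}.$$

The second problem involves neither the diagram nor the tables. For a positive semidefinite $d\times d$ matrix $T$, consider all joint laws of a type $R$ and a standard Gaussian vector $N\in\mathbb R^d$ such that

$$E\phi(R)=p,\qquad E[\phi(R)N^\top]=T^{1/2}. \tag{3}$$

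Let $\underline b(T)$ and $\overline b(T)$ be the infimum and supremum of $E\,b(R)$ under (3). For a set of matrices, take a further infimum or supremum over the set.

**Theorem 3.** *Fix a benefit vector, $a>0$ and $\zeta\in(0,1)$. There is an $\varepsilon>0$ with the following property. In either design, for every diagram satisfying the path condition and all $a$-regular, $\varepsilon$-weak data,*

$$\underline b\big((1-\zeta)\mathcal K\big)-\zeta\ \le\ \underline f\ \le\ \underline b\big((1+\zeta)\mathcal K\big)+\zeta,$$

$$\overline b\big((1+\zeta)\mathcal K\big)-\zeta\ \le\ \overline f\ \le\ \overline b\big((1-\zeta)\mathcal K\big)+\zeta .$$

*The lower bound on $\underline f$ and the upper bound on $\overline f$ hold without the path condition.*

The threshold $\varepsilon$ does not depend on the diagram or on the number of tables. Multiplying $\mathcal K$ by $1\pm\zeta$ is the same as multiplying every subgroup effect by $\sqrt{1\pm\zeta}$. No Gaussian assumption is made about the true model, and the models that prove tightness reproduce every table exactly.

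### The Role of the Diagram

Let $\mathcal C$ be the set of *matrix covers*,

$$\mathcal C=\Big\{\sum_sT_s:\ T_s\succeq0,\ \Big(\sum_{s\in S_i}T_s\Big)[K_i]\succeq H_i\ \text{for all }i\Big\},$$

where $[K_i]$ selects a principal submatrix. Membership in $\mathcal C$ is a semidefinite program with one small block per source and one per table.

Let $\kappa$ be any number such that, for every $i$, we can write $\eta_i(Z_i)=E[A_i\mid Z_i]$ for some $A_i\sim\mathcal N(0,\kappa H_i)$ coupled with $Z_i$.

**Theorem 4.** *For every diagram and all tables,*

$$\kappa\,\mathcal C\subseteq\mathcal K\subseteq\mathcal C .$$

*The following choices of $\kappa$ are allowed.*

1. *If all $\mu_i(z)\ge a$, one may take $\kappa=\pi d/(2a)$.*
2. *If $Z_i$ bins a standard normal $N_i$ and $\eta_i(Z_i)$ is a fixed vector times $E[N_i\mid Z_i]$, one may take $\kappa=\max_i1/\operatorname{Var}E[N_i\mid Z_i]$. This tends to 1 as the bins are refined.*
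3. *If every $Z_i$ has two equally likely values, one may take $\kappa=\pi/2$. No smaller factor gives the first inclusion for all diagrams and all such tables.*

*If the sets $S_i$ are disjoint and every table reports all coordinates, then $\mathcal K=\mathcal C=\{T:T\succeq\sum_iH_i\}$.*

Under the conditions of Theorem 3 we therefore have

$$\underline b\big((1-\zeta)\mathcal C\big)-\zeta\ \le\ \underline f\ \le\ \underline b\big((1+\zeta)\kappa\,\mathcal C\big)+\zeta,$$

and similarly for $\overline f$. The cover bound is thus asymptotically tight for finely binned normal variables with linear trends, whatever the diagram. For median splits it loses at most a factor $\sqrt{\pi/2}\approx1.25$ in the size of the subgroup effects. Some loss is unavoidable for any efficient method, unless P = NP.

**Theorem 5.** *There is a constant $c_*>0$ such that, for every fixed $\varepsilon>0$, it is NP-hard to compute $\overline f$ within $c_*$ from a diagram and compatible $\varepsilon$-weak data. This holds in the experimental design, with benefit vector $(1,-1,-1,-1)$ and covariate tables that have two equally likely cells.*

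## Examples

### Markers in a Drug Trial

Return to the scenario in the introduction. The benefit vector is $(1,-1,-1,-1)$, so $f=2\,\mathrm{PNS}-1$. Each of the $m=2048$ markers is a parent of $Y$ and has the following table.

| | Share | Recovery with drug | Recovery without drug |
|---|---|---|---|
| Marker present | 50% | 71% | 31% |
| Marker absent | 50% | 69% | 29% |

Suppose that each source reaches at most $\ell$ markers, and that some $m/\ell$ sources together reach all of them. The lower bound on $f$ is $-0.2$ in every row below. The last column is the limit of the tight upper bound as $m\to\infty$ with $m\varepsilon^2$ held at its present value.

| Information used | Upper bound at $m=2048$ | Tight upper bound in the limit |
|---|---|---|
| Overall rates (Li and Pearl) | $0.400$ | $0.400$ |
| All tables, no diagram (Xie and Li) | $0.380$ | $0.400$ |
| All tables, diagram with $\ell=4$ | $0.1952$, by (1) | $0.113$ |
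| All tables, diagram with $\ell=2$ | $-0.0096$, by (1) | $-0.107$ |

Without the diagram, the midpoint of the bounds recommends the drug. With $\ell=2$, every compatible model gives a loss. This holds even if each pair of markers has its own hidden cause, so that no two markers need be independent.

## Discussion

Theorem 3 does not supply a numerical value of $\varepsilon$. The bounds (1) need no smallness assumption and can be used as they stand. A few strong covariates can be included in $c$, provided that the other tables are available within their strata and the diagram describes each stratum.

Tightness uses the fact that a table bins a finer variable. If a variable is known to have only the tabulated values, our bounds remain valid but narrower ones may exist. The mediator theorems of Li and Pearl (2022) use knowledge of this kind. The distinction disappears when $X\to Y$ and the tabulated covariates have only sources as parents and point directly to $Y$ (and to $X$ in the combined design). In that case the construction in Lemma 6 needs only the values $Z_i$.

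## Conclusion

When variables are reported one at a time, their weak effects accumulate only through the causal diagram. For weak, regular data under the path condition, we reduced the tight bounds on the benefit function to a Gaussian problem of fixed dimension, uniformly over diagrams. Up to a constant factor, the accumulated evidence is measured by a fractional cover of the variables by their sources. It can be enough to reverse a decision.

## Appendix

### Proof of Theorems

Whenever we draw a variable $Z_i$ at random, the extra randomness is appended to one of the sources in $S_i$.

**Lemma 6.** *Every compatible structural model yields a network and a type $R$ such that $E\phi(R)=p$ and $\phi(R)$ fits the tables. Under the path condition, every such network and type yield a compatible structural model with the same law of $R$.*

*Proof.* The first claim holds because $Z_i$ is a function of the sources in $S_i$.

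For the converse, only the joint law of $(R,Z_1,\dots,Z_m)$ matters. We may therefore take $R$ to be a function of $Z_1,\dots,Z_m$ and an independent uniform variable. Append that variable to a source parent of $Y$, chosen to be also a parent of $X$ in the combined design.

Let every endogenous variable other than $X$ and $Y$ encode the values of all its parents. A finite list of reals can be encoded measurably inside any interval. A tabulated variable is not a descendant of $Y$, so it receives all sources in $S_i$. If it is a mediator, it also receives the value of $X$. It can therefore place its code in the interval prescribed by the network.

By the path condition, $Y$ receives the value of $X$ and all sources in $\bigcup_iS_i$. It computes $R$ and outputs the entry for the treatment received. In the combined design, $X$ also computes $R$ and outputs its first entry. ∎

**Proof of Proposition 1.** A law of $R$ is compatible with all tables if and only if it is compatible with each one, since the $Z_i$ may be drawn independently given $R$. This law is determined by $p$ and the two numbers $P(y_x,y'_{x'},x^*)$.

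For a single table, the margins of $Y_x$ and $Y_{x'}$ are known in every cell $(x^*,z_i)$, and their coupling in each cell is free. By the Fréchet bounds, the two numbers range over a rectangle whose endpoints are the inner sums. Intersecting the rectangles gives the formulas.

After conditioning on $z_i$, each argument of an inner maximum or minimum is a constant plus a signed sum of at most four subgroup effects. This gives the bound $8\varepsilon$. The experimental design is the same without $x^*$. ∎

For a set $B$ of sources, write $E_B$ for conditional expectation given $(U_s)_{s\in B}$. A square-integrable function $F$ of the sources has an orthogonal decomposition $F=\sum_AF_A$ with $E_BF=\sum_{A\subseteq B}F_A$ (Efron and Stein 1981). Its martingale differences are $\Delta_sF=\sum_{A:\,\max A=s}F_A$.

**Lemma 7** (Madiman and Barron 2007). *Let $w$ be a packing, let $F$ be square-integrable, and let $\xi_i$ be square-integrable functions of $(U_s)_{s\in S_i}$. Then*

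$$\sum_iw_i\operatorname{Var}E_{S_i}F\le\operatorname{Var}F,\qquad \operatorname{Var}\sum_iw_i\xi_i\le\sum_iw_i\operatorname{Var}\xi_i .$$

*Proof.* Replace $F$ by its conditional expectation given all sources. For nonempty $A$ we have $\sum_{i:\,A\subseteq S_i}w_i\le1$. This gives the first inequality. Applying Cauchy–Schwarz to each component $A$ gives the second. ∎

Several proofs use sequences of instances in which the diagram, the tables and the network may all vary. We suppress the index of the sequence. A *small score* is a sequence of variables

$$\Xi=\sum_iw_i\xi_i(Z_i),$$

where $w$ is a packing, $E\xi_i=0$, the sum $\sum_iw_iE\xi_i^2$ is bounded, and $\max_{i,z}|\xi_i(z)|\to0$.

Small scores are closed under multiplication by bounded scalars. They are also closed under addition: use the packing $\bar w=(w+w')/2$ and the functions $(w_i\xi_i+w_i'\xi_i')/\bar w_i$.

Gavinsky et al. (2012) give tail bounds for sums of this kind. We need a normal limit, although every two terms may be dependent.

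**Lemma 8.** *If a vector of finitely many small scores has a convergent covariance matrix, then it converges in law to the centered Gaussian with the limiting covariance.*

*Proof.* By the Cramér–Wold device, it suffices to treat one score. We use two results from Hall and Heyde (1980, Theorems 2.10 and 3.2). The first is Burkholder's inequality, $E(\sum_s(\Delta_sF)^2)^2\le C\,EF^4$ for centered $F$. The second says that a sum of martingale differences $D_s$ converges to $\mathcal N(0,v)$ if $E\max_sD_s^2\to0$ and $\sum_sD_s^2$ converges in probability to the constant $v$.

Put $d_{is}=\Delta_s\xi_i$. This is a function of the sources in $S_i$, and it vanishes unless $s\in S_i$. Put

$$D_s=\sum_iw_id_{is},\qquad Q=\sum_sD_s^2,\qquad V_i=\sum_sd_{is}^2,\qquad \Lambda=\sum_iw_iEV_i^2 .$$

Burkholder's inequality gives $\Lambda\le C\sum_iw_iE\xi_i^4\to0$. Jensen's inequality gives $\sum_sED_s^4\le\Lambda$. Since $EQ=E\Xi^2$, it remains to show that $\operatorname{Var}Q\to0$.

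Write $Q=\sum_{i,j}w_iw_jQ_{ij}$ with $Q_{ij}=\sum_sd_{is}d_{js}$. Let $V_{ij}=\sum_{s\in S_j}d_{is}^2$. Then

$$Q_{ij}^2\le V_{ij}V_{ji}\le\tfrac12(V_{ij}^2+V_{ji}^2),\qquad V_{ij}\le V_i,\qquad\sum_jw_jV_{ij}\le V_i .$$

It follows that

$$\sum_{i,j}w_iw_jEQ_{ij}^2\le\Lambda. \tag{4}$$

Let $P_i=\sum_jw_jE_{S_i}Q_{ij}$ and $Q'=Q-2\sum_iw_iP_i$. For nonempty $A$,

$$Q'_A=\sum_{i,j}w_iw_j\big(1-\mathbf 1_{A\subseteq S_i}-\mathbf 1_{A\subseteq S_j}\big)(Q_{ij})_A .$$

Only two kinds of pairs contribute.

- Pairs with $A\subseteq S_i\cap S_j$ have total weight $\sum w_iw_j\le1$.
- Pairs with $A$ contained in $S_i\cup S_j$ but in neither set have total weight at most 2. To see this, fix $s\in A$. Up to exchanging the indices, $s\in S_i$. For each such $i$, fix an element of $A\setminus S_i$, which $S_j$ must contain. Now use the packing constraint twice.

Cauchy–Schwarz and (4) give $\operatorname{Var}Q'\le3\Lambda$.

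Finally, let $Q^{(i)}=\sum_{s\in S_i}D_s^2$. Since $P_i=E_{S_i}\sum_sd_{is}D_s$, we have $EP_i^2\le E[V_iQ^{(i)}]$. Also $Q^{(i)}\le Q$ and $\sum_iw_iQ^{(i)}\le Q$. By Lemma 7 and Cauchy–Schwarz,

$$\operatorname{Var}\sum_iw_iP_i\le\sum_iw_iE[V_iQ^{(i)}]\le(\Lambda\,EQ^2)^{1/2}.$$

Hence $\operatorname{Var}Q\le6\Lambda+8\Lambda^{1/2}(\operatorname{Var}Q+(EQ)^2)^{1/2}$. As $EQ$ is bounded and $\Lambda\to0$, this forces $\operatorname{Var}Q\to0$. ∎

We will also use the following fact. For a standard normal $N$ and any event $A$,

$$|E[N\mathbf 1_A]|\le I(P(A)), \tag{5}$$

because a tail of $N$ is the extreme case among events of a given probability.

**Proof of Theorem 2.** Let $D=Y_x-Y_{x'}$. Lemma 7 gives

$$\nu(v^-)\le\operatorname{Var}D=2\,\mathrm{PNS}-\tau-\tau^2 .$$

For $D'=Y_x+Y_{x'}-1$ it gives $\nu(v^+)\le1+\tau-2\,\mathrm{PNS}-\rho^2$. This proves (1).

Suppose the first inequality in (2) fails by a fixed amount along a sequence with $\varepsilon\to0$. Put $t=\nu(v^-)\le1$, take an optimal packing $w$, and let $\Xi=\sum_iw_i(E[D\mid Z_i]-\tau)$. This is a small score with $E[D\Xi]=t$ and $E\Xi^2\le t$.

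Pass to a subsequence on which $t$, $E\Xi^2$ and the law of $(D,\Xi)$ converge. The limit of $\Xi$ is normal by Lemma 8, and $D\Xi$ is uniformly integrable. By (5), the limits satisfy

$$t\le\sqrt t\,\big[I(P(D=1))+I(P(D=-1))\big].$$

Since $I$ is continuous, this is a contradiction. The second inequality follows in the same way from $D'$. ∎

For the next two lemmas, all cells have probability at least $a$ and the data are $\varepsilon$-weak. An *array* is a family $e=(e_{ik})_{k\in K_i}$ of functions of $Z_i$ with mean zero. Define

$$\|e_i\|^2=\sum_kE\,e_{ik}(Z_i)^2,\qquad \|e\|_*^2=\nu\big((\|e_i\|^2)_i\big).$$

The packing formula shows that $\|\cdot\|_*$ is a norm and is monotone in each $\|e_i\|$. Let $[e]$ be the value of $\|e\|_*$ after every $e_i$ with $\|e_i\|>\sqrt\varepsilon$ has been replaced by zero. Note that $[\lambda e]\le\lambda[e]$ for $\lambda\ge1$.

For a random vector $g$ in a network, let $\operatorname{tab}g$ be the array with entries $E[g_k\mid Z_i]-Eg_k$. Lemma 7 gives

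$$\|\operatorname{tab}g\|_*^2\le\operatorname{tr}\operatorname{Cov}g. \tag{6}$$

**Lemma 9.** *Fix $\alpha>0$ and a sequence of networks with $\varepsilon\to0$.*

*(a) If $\operatorname{tr}\operatorname{Cov}h$ is bounded and $[\operatorname{tab}h]>\alpha$, there are a coordinate $k$ and a small score $\Xi$ such that $t=E[h_k\Xi]$ satisfies $t>\alpha^2/d$ and $E\Xi^2\le t$.*

*(b) Suppose $\operatorname{tr}\operatorname{Cov}g\le d$. Along a subsequence there is a vector $N$ of a fixed number of small scores, with $\operatorname{Cov}N=\mathrm{Id}$, such that $M=E[gN^\top]$ satisfies*

$$MM^\top\preceq\operatorname{Cov}g,\qquad[\operatorname{tab}(g-MN)]\le\alpha .$$

*Proof.* (a) Let $e=\operatorname{tab}h$. Some packing supported on $\{i:\|e_i\|\le\sqrt\varepsilon\}$ has $\sum_iw_i\|e_i\|^2>\alpha^2$. So some coordinate $k$ has

$$t=\sum_{i:\,k\in K_i}w_iEe_{ik}^2>\alpha^2/d .$$

Take $\Xi=\sum_{i:\,k\in K_i}w_ie_{ik}(Z_i)$. Its functions are bounded by $\sqrt{\varepsilon/a}$, and $t$ is bounded by (6). Thus $\Xi$ is a small score. We have $E[h_k\Xi]=t$, and Lemma 7 gives $E\Xi^2\le t$.

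(b) Start with the empty vector $N$, and let $h=g-MN$. If $[\operatorname{tab}h]\le\alpha$ along a subsequence, stop. Otherwise apply (a), and let $\Xi^\perp$ be the part of $\Xi$ orthogonal to $N$.

Since $h$ is uncorrelated with $N$, we have $E[h_k\Xi^\perp]=t$. Hence $t/\sqrt d\le\|\Xi^\perp\|_2\le\sqrt t$. The norm is bounded away from zero, so $\Xi^\perp/\|\Xi^\perp\|_2$ is a small score. Appending it to $N$ lowers $\operatorname{tr}\operatorname{Cov}h$ by at least $t>\alpha^2/d$. The process therefore stops within $d^2/\alpha^2$ steps. Finally, $\operatorname{Cov}g=MM^\top+\operatorname{Cov}h$. ∎

The next lemma turns approximate tables into exact ones without leaving the diagram.

**Lemma 10.** *Let $\lambda>1$, and suppose $\operatorname{tab}h=\lambda\eta+e+e'$ in some network. On a larger probability space there are a new network and a centered vector $u$, independent of all the old variables, such that $h+u$ fits the tables in the new network and*

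$$|u|\le C\big([e]+[e']+\sqrt\varepsilon\,(\|e\|_*+\|e'\|_*)\big)\quad\text{almost surely}.$$

*The constant $C$ depends only on $a$, $d$ and $\lambda$.*

*Proof.* We first show that any array $v$ equals $\operatorname{tab}u$ in some network, for a centered $u$ with $|u|\le\frac\pi2da^{-1/2}\|v\|_*$. We may assume $v\ne0$.

Take an optimal cover $(t_s)$ of $(\|v_i\|^2)_i$. Let the sources be independent Gaussian vectors $G_s\sim\mathcal N(0,t_s\,\mathrm{Id})$ in $\mathbb R^d$. Put $G=\sum_sG_s$ and $G^{(i)}=\sum_{s\in S_i}G_s$. Taking signs coordinatewise, let

$$u=\tfrac\pi2\sqrt{d/a}\,\|v\|_*\operatorname{sign}G .$$

If $v_i=0$, draw $Z_i$ independently from $\mu_i$. Otherwise $G_k$ and $G^{(i)}_k$ have correlation $\varrho_i\ge\|v_i\|/\|v\|_*$. Their signs have correlation $\frac2\pi\arcsin\varrho_i\ge\frac2\pi\varrho_i$. Hence the number $c_i=E[u_k\operatorname{sign}G^{(i)}_k]$, which does not depend on $k$, satisfies

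$$c_i\ge\sqrt{d/a}\,\|v_i\|\ge\sum_k|v_{ik}(z)|\qquad\text{for all }z.$$

We can therefore draw $Z_i=z$ with probability

$$\mu_i(z)\Big(1+c_i^{-1}\sum_{k\in K_i}v_{ik}(z)\operatorname{sign}G^{(i)}_k\Big).$$

Then $Z_i\sim\mu_i$ and $E[u_k\mid Z_i]=v_{ik}(Z_i)$, as required.

Now call $i$ *heavy* if $\|e_i\|$ or $\|e_i'\|$ exceeds $\sqrt\varepsilon$. Set $v_i=\eta_i$ for heavy $i$, and $v_i=-(e_i+e_i')/(\lambda-1)$ otherwise. For heavy $i$,

$$\|\eta_i\|\le\sqrt d\,\varepsilon\le\sqrt{d\varepsilon}\,(\|e_i\|+\|e_i'\|).$$

Consequently

$$\|v\|_*\le\frac{[e]+[e']}{\lambda-1}+\sqrt{d\varepsilon}\,(\|e\|_*+\|e'\|_*).$$

Realize $v=\operatorname{tab}u$ in a second network, independent of the first, and merge corresponding sources of the two networks. For heavy $i$, take the new $Z_i$ from the second network. For other $i$, toss a private coin, taking $Z_i$ from the first network with probability $1/\lambda$ and from the second otherwise.

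Both candidates have law $\mu_i$, so the coin is independent of the new $Z_i$. The table of $h+u$ is $\eta_i$ for heavy $i$. For other $i$ it is

$$\lambda^{-1}(\lambda\eta_i+e_i+e_i')+(1-\lambda^{-1})v_i=\eta_i .\qquad∎$$

Write $\operatorname{osc}b=\max b-\min b$.

**Lemma 11.** *(a) Let $N$ be a standard Gaussian vector of any dimension, and let $M=E[\phi(R)N^\top]$. If $M'M'^\top\preceq MM^\top$, then $R$ can be coupled with a standard Gaussian $N'$ such that $E[\phi(R)N'^\top]=M'$.*

*(b) For $a$-regular data there is a $c_0>0$, depending only on $a$ and the design, with the following property. Let $R$ be any random type, $\omega\in(0,1)$, and $v$ a random vector with $|v|\le\omega c_0$. We can draw a type $R'$ such that*

$$E[\phi(R')\mid\text{all earlier variables}]=(1-\omega)\phi(R)+\omega p+v$$

*and $|Eb(R')-Eb(R)|\le\omega\operatorname{osc}b$.*

*Proof.* (a) The hypothesis gives $M'=MB$ for a matrix $B$ of operator norm at most 1. Take $N'=B^\top N+(\mathrm{Id}-B^\top B)^{1/2}N''$, with $N''$ an independent standard Gaussian.

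(b) In both designs the functions $1,\phi_1,\dots,\phi_d$ are linearly independent. So there is a linear map $\Pi$ with $\sum_r(\Pi v)_r=0$ and $\sum_r(\Pi v)_r\phi(r)=v$. For small $c_0$, the vector $q^\circ+\Pi v/\omega$ is a probability vector. Draw $R'$ from it with probability $\omega$, and set $R'=R$ otherwise. ∎

**Proof of Theorem 3.** Replacing $b$ by $-b$ exchanges the two lines, so we prove the first. If either inequality fails for arbitrarily small $\varepsilon$, it fails along a sequence of instances with $\varepsilon\to0$. We pass to subsequences freely and mark limits by $\infty$. No constant $C$ below depends on $\alpha$.

*Validity.* Suppose there are compatible models with

$$Eb(R)<\underline b((1-\zeta)\mathcal K)-\zeta. \tag{7}$$

Choose $\omega\in(0,1)$ and $\lambda>1$ with $\omega\operatorname{osc}b\le\zeta/2$ and $(1-\zeta)\lambda^2\le(1-\omega)^2$. Put $c_1=\omega c_0/(2\sqrt d)$. Let $\alpha>0$ be small in terms of these constants.

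Apply Lemma 9(b) to $g=\phi(R)$. With $e=\operatorname{tab}(g-MN)$, we have $[e]\le\alpha$ and $\operatorname{tab}(\lambda MN)=\lambda\eta-\lambda e$. Lemma 10 and (6) give a vector $u$ with $|u|\le C\alpha+o(1)$ such that $\lambda MN+u$ fits the tables. Thus

$$T=\lambda^2MM^\top+\operatorname{Cov}u\in\mathcal K .$$

By Lemma 8, we may assume that $(R,N)$ converges in law to $(R_\infty,N_\infty)$, where $N_\infty$ is standard Gaussian. Uniform integrability gives

$$p\to p_\infty=E\phi(R_\infty),\qquad M\to M_\infty=E[\phi(R_\infty)N_\infty^\top].$$

Let $N'$ be an independent standard Gaussian in $\mathbb R^d$. Far enough along the sequence, Lemma 11(b) applies to $R_\infty$ with

$$v=(1-\omega)(p-p_\infty)+c_1\operatorname{sign}N' .$$

The resulting type $R'$ has $E\phi(R')=p$ exactly. The matrix $\widetilde M$ of covariances between $\phi(R')$ and $(N_\infty,N')$ satisfies

$$\widetilde M\widetilde M^\top=(1-\omega)^2M_\infty M_\infty^\top+\tfrac2\pi c_1^2\,\mathrm{Id}.$$

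If $C^2\alpha^2<\frac2\pi c_1^2$, this matrix eventually dominates $(1-\zeta)T$. By Lemma 11(a), $R'$ is feasible in (3) for $(1-\zeta)T$. Hence

$$\underline b((1-\zeta)\mathcal K)\le Eb(R')\le Eb(R)+\zeta/2+o(1),$$

which contradicts (7).

*Tightness.* Suppose there are $T\in\mathcal K$ and types $R$, feasible in (3) for $(1+\zeta)T$, such that

$$Eb(R)+\zeta<\underline f. \tag{8}$$

Bessel's inequality gives $\operatorname{tr}T\le d$. Choose $\varrho,\omega\in(0,1)$ with $\omega\operatorname{osc}b\le\zeta/2$ and

$$\lambda=(1-\omega)\varrho\sqrt{1+\zeta}>1 .$$

Let $\alpha>0$ be small in terms of these constants.

Take a network in which some $g$ with covariance $T$ fits the tables, and apply Lemma 9(b). We obtain $N$ and $M$ with $MM^\top\preceq T$ and $\operatorname{tab}(MN)=\eta-e$, where $[e]\le\alpha$.

By Lemma 11(a), $R$ can be coupled with an exactly Gaussian standard vector $N^\circ$ so that $E[\phi(R)N^{\circ\top}]=\sqrt{1+\zeta}\,M$. Pass to a limit $(R_\infty,N^\circ_\infty)$ of these joint laws, with $M\to M_\infty$ and $p\to p_\infty$. With an independent standard Gaussian $N''$, put

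$$N_\infty=\varrho N^\circ_\infty+\sqrt{1-\varrho^2}\,N'' .$$

The conditional law $J(\cdot\mid z)$ of $R_\infty$ given $N_\infty=z$ is a Gaussian average of bounded functions, so it is continuous in $z$. Let $F(z)=\sum_rJ(r\mid z)\phi(r)$. Then

$$(1-\omega)E[F(N_\infty)N_\infty^\top]=\lambda M_\infty. \tag{9}$$

In the actual network, draw $\widetilde R$ from $J(\cdot\mid N)$. By Lemma 8,

$$E\phi(\widetilde R)\to p_\infty,\qquad Eb(\widetilde R)\to Eb(R_\infty).$$

Put $h=(1-\omega)\phi(\widetilde R)$ and $e'=\operatorname{tab}(h-\lambda MN)$. We claim that $[e']\to0$. Otherwise Lemma 9(a) gives, along a subsequence, a coordinate $k$ and a small score $\Xi$ for which

$$E\big[\big((1-\omega)F(N)-\lambda MN\big)_k\,\Xi\big]$$

stays above a positive constant. By Lemma 8 we may assume that $(N,\Xi)$ converges, together with its covariance, to a centered Gaussian vector. Since $F$ is bounded and continuous, the expectation converges to its Gaussian counterpart. In that limit the conditional mean of $\Xi$ given $N$ is linear, so the expectation is zero by (9). This proves the claim.

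We now have $\operatorname{tab}h=\lambda\eta-\lambda e+e'$. Lemma 10 and (6) give a new network in which $h+u$ fits the tables, with $|u|\le C\alpha+o(1)$. If $C\alpha<\omega c_0$, then Lemma 11(b) eventually applies to $\widetilde R$ with

$$v=u+(1-\omega)(p-E\phi(\widetilde R)).$$

The resulting type $R'$ has $E\phi(R')=p$. The conditional mean of $\phi(R')$ is $h+u$ plus a constant, so $\phi(R')$ fits every table exactly. By Lemma 6,

$$\underline f\le Eb(R')\le Eb(R)+\zeta/2+o(1),$$

which contradicts (8). ∎

**Proof of Theorem 4.** Let $g$ fit the tables. Let $\bar g$ be its conditional expectation given all sources, and put $T_s=\operatorname{Cov}\Delta_s\bar g$. Orthogonality gives

$$\sum_sT_s\preceq\operatorname{Cov}g,\qquad\sum_{s\in S_i}T_s\succeq\operatorname{Cov}E_{S_i}g\succeq\operatorname{Cov}E[g\mid Z_i].$$

Adding $\operatorname{Cov}g-\sum_sT_s$ to any one $T_s$ shows that $\operatorname{Cov}g\in\mathcal C$.

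Conversely, given a matrix cover, take independent $G_s\sim\mathcal N(0,\kappa T_s)$ and put $g=\sum_sG_s$. Let $B_i$ consist of the coordinates $K_i$ of $\sum_{s\in S_i}G_s$. This vector has the law of $A_i$ plus independent centered Gaussian noise. Draw $Z_i$ from its conditional law given that sum, evaluated at $B_i$. Then, for $k\in K_i$,

$$E[g_k\mid Z_i]=E[B_{ik}\mid Z_i]=\eta_{ik}(Z_i).$$

Thus $\kappa\sum_sT_s\in\mathcal K$.

For disjoint $S_i$ with complete tables, every cover dominates $\sum_iH_i$. Every matrix that dominates $\sum_iH_i$ is the covariance of $\sum_i\eta_i(Z_i)$ plus independent noise, and this vector fits.

For item 1, write $\eta_i=B\psi$, where $\psi(Z_i)$ is centered with identity covariance and has dimension at most $d$. Then $|\psi(z)|^2\le1/a$. Given a standard Gaussian $N$, draw $Z_i=z$ with probability

$$\mu_i(z)\big(1+\sqrt{a/d}\ \psi(z)\cdot\operatorname{sign}N\big).$$

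This gives $E[N\mid Z_i]=\sqrt{2a/(\pi d)}\,\psi(Z_i)$, so $A_i=\sqrt{\pi d/(2a)}\,BN$ works.

For item 2, take $A_i$ to be the fixed vector times $N_i$, adding independent noise if needed. The first claim of item 3 is the case $Z_i=\operatorname{sign}N_i$, where $\operatorname{Var}E[N_i\mid Z_i]=2/\pi$.

It remains to show that $\pi/2$ is best possible. Take $n$ sources. For each nonempty set $S$ of them, take a covariate with parents $S$, recorded as a fair sign $Z_S$, with effect $\sqrt{|S|}\,Z_S$ in both experimental coordinates. A common rescaling makes these tables arbitrarily weak and does not affect the argument. Giving each source the all-ones matrix is a cover.

If a factor $\kappa'$ always worked, then for every $n$ there would be a centered scalar function $g$ of the sources with $\operatorname{Var}g\le\kappa'n$ and $E[gZ_S]=\sqrt{|S|}$ for all $S$. Fix $\ell$, and choose $S$ uniformly among sets of size $\ell$. Any set $A$ with $|A|\ge2$ lies in $S$ with probability at most $(\ell/n)^2$. Therefore, averaging also over $S$,

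$$\sqrt\ell\le E|E_Sg|\le E\Big|\sum_{s\in S}g_{\{s\}}\Big|+\ell\sqrt{\kappa'/n}.$$

The average of the laws of the $g_{\{s\}}$ is centered, with variance at most $\kappa'$. Along a subsequence it converges to a law with the same two properties. Sampling $\ell$ indices with or without replacement differs by $o(1)$ in total variation, and second moments are bounded. So independent draws $\chi_1,\chi_2,\dots$ from the limit law satisfy

$$E|\chi_1+\dots+\chi_\ell|\ge\sqrt\ell\qquad\text{for every }\ell.$$

The classical central limit theorem now gives $\sqrt{2\kappa'/\pi}\ge1$. ∎

The next lemma solves the Gaussian problem used in Theorem 5 and in the example. Let $\mathbf 1=(1,1)^\top$, and let $I^{-1}$ be the inverse of $I$ on $[0,\frac12]$.

**Lemma 12.** *In the experimental design, let $p=(0.7,0.3)$ and let the benefit vector be $(1,-1,-1,-1)$. Suppose $\sqrt t\le I(0.3)\approx0.348$. If $\mathbf 1^\top T\mathbf 1\ge4t$, then*

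$$\overline b(T)\le0.4-2I^{-1}(\sqrt t).$$

*For $T=t\mathbf 1\mathbf 1^\top$ equality holds, and $\underline b(T)=-0.2$.*

*Proof.* Always-takers and never-takers have the same share $u=0.7-\mathrm{PNS}\in[0,0.3]$, and $f=0.4-2u$. By (3) and (5),

$$2\sqrt t\le\big|E[(Y_x+Y_{x'}-1)N]\big|\le2I(u).$$

Conversely, suppose $I(u)\ge\sqrt t$. Place the always-takers in the upper tail of a standard normal and the never-takers in its lower tail. Assign compliers and defiers at random between the tails. Both coordinates of $\phi(R)$ then have covariance $I(u)$ with the normal variable, and Lemma 11(a) applies. ∎

**Proof of Theorem 5.** Petrank (1994) proved the following for some constants $B$ and $\alpha_0>0$. Given triples on $m$ elements, with each element in at most $B$ triples, it is NP-hard to distinguish two cases:

- some $m/3$ triples are disjoint;
- every disjoint family has at most $(1-\alpha_0)m/3$ triples.

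We may assume that the triples are distinct and cover all elements. By taking disjoint copies, we may also assume that $m/3$ is a large perfect square.

Create a source for each triple and a covariate for each element. The parents of a covariate are the triples that contain it. The covariates and $X$ are parents of $Y$. Let $p=(0.7,0.3)$, let each $Z_i$ be a fair sign, and put

$$\eta_i=0.1\,(m/3)^{-1/2}Z_i\mathbf 1 .$$

These data are $0.09$-regular, and are as weak as desired for large $m$. Independent covariates give $0.03\,\mathbf 1\mathbf 1^\top\in\mathcal K$, so the data are compatible by Theorem 3 and Lemma 12.

In the first case, let each covariate copy a fair sign from its triple in the disjoint family. This gives $0.01\,\mathbf 1\mathbf 1^\top\in\mathcal K$.

In the second case, we claim that $\mathbf 1^\top T\mathbf 1\ge0.04(1+\alpha)$ for all $T\in\mathcal K$, for some fixed small $\alpha>0$. Suppose this fails along a sequence with $\alpha\to0$. Averaging the two coordinates and rescaling gives a centered scalar function $g$ of the sources with

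$$E[g\mid Z_i]=Z_i,\qquad\operatorname{Var}g\le(1+\alpha)m/3 .$$

Let $V=\sum_{|A|\ge2}\|g_A\|_2^2$. Each source reaches three covariates, and two distinct sources share at most two. Therefore

$$m+\sum_i\|E_{S_i}g-Z_i\|_2^2=\sum_i\|E_{S_i}g\|_2^2\le3\operatorname{Var}g-V\le(1+\alpha)m-V .$$

It follows that

$$\sum_i\Big\|Z_i-\sum_{s\in S_i}g_{\{s\}}\Big\|_2^2\le2\sum_i\|E_{S_i}g-Z_i\|_2^2+4V\le4\alpha m .$$

So all but $4\sqrt\alpha\,m$ of the terms on the left are at most $\sqrt\alpha$.

We next use a simple form of the rigidity found by Friedgut, Kalai, and Naor (2002). If a sum of at most $B$ independent centered variables is within $o(1)$ of a fair sign in $L^2$, then one summand has variance at least $1-o(1)$. Indeed, subsequential limits of the summands are independent and centered, and their sum is a fair sign. A sum of two independent nonconstant variables has at least three support points. So one limit is itself a fair sign, and Fatou's lemma gives the assertion.

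Consequently, triples with $\|g_{\{s\}}\|_2^2\ge1-o(1)$ cover $(1-o(1))m$ elements. The variance bound shows that there are at most $(1+o(1))m/3$ of them. Deleting $o(m)$ of these triples leaves a disjoint family of size $(1-o(1))m/3$. This contradiction proves the claim.

By Theorem 3 and Lemma 12, for large $m$ the two cases give, respectively,

$$\overline f\ge0.4-2I^{-1}\big(0.1\sqrt{1+\zeta}\big)-\zeta,\qquad \overline f\le0.4-2I^{-1}\big(0.1\sqrt{(1+\alpha)(1-\zeta)}\big)+\zeta .$$

For a small fixed $\zeta$, the first threshold exceeds the second by a positive constant. Take $c_*$ to be a third of that constant. ∎

### Calculation in the Examples

Code the markers as signs, so that $\eta_i=\varepsilon Z_i\mathbf 1$ with $\varepsilon=0.01$. The overall rates give $0.4\le\mathrm{PNS}\le0.7$. Proposition 1 gives $0.4\le\mathrm{PNS}\le0.69$.

The constant weights $1/\ell$ form a packing, and $m/\ell$ sources reach all markers. Hence

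$$\nu(v^+)=4\varepsilon^2m/\ell=0.8192/\ell .$$

Since $\tau=0.4$ and $\rho=0$, inequality (1) gives $f\le0.4-0.8192/\ell$. This is $0.1952$ for $\ell=4$ and $-0.0096$ for $\ell=2$.

The same packing shows that every matrix cover dominates $t\mathbf 1\mathbf 1^\top$, where $t=\varepsilon^2m/\ell$. This matrix lies in $\mathcal K$, because each marker can copy a fair sign from one of the $m/\ell$ chosen sources. By Theorem 3 and Lemma 12, the tight bounds converge to

$$\big[-0.2,\ 0.4-2I^{-1}(\sqrt t)\big].$$

For $\ell=4$ we have $I^{-1}(0.2263)\approx0.1434$, giving $0.113$. For $\ell=2$ we have $I^{-1}(0.32)\approx0.2533$, giving $-0.107$.

Finally, we check that the data are compatible with these diagrams at $m=2048$. Let $\Sigma$ be the standardized sum of the $m/\ell$ independent signs. Breaking ties at random, make its top 30% always-takers, its bottom 30% never-takers, and the rest compliers.

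A standardized sum of $j$ independent fair signs is within Wasserstein-1 distance $j^{-1/2}$ of the standard normal (Goldstein 2010). For both $\ell=2$ and $\ell=4$, this gives

$$E[(Y_x+Y_{x'}-1)\Sigma]\ge2I(0.3)-\sqrt{\ell/m}>2\varepsilon\sqrt{m/\ell}.$$

By symmetry, every marker shifts both recovery rates by the same amount, and that amount exceeds $\varepsilon$. Redrawing the type independently with a suitable probability lowers the shift to exactly $\varepsilon$.
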